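# LOCATING CLOSELY SPACED CHANGE-POINTS IN INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how accurately a jump can be located from indirect data when other jumps lie close to it. The models are deconvolution and errors-in-variables regression, with a known error density whose degree of ill-posedness is $\alpha>1/2$. For each jump of an arbitrary finite configuration we give an explicit rate, which involves only the distances to its $\lfloor(2\alpha+3)/4\rfloor$ nearest neighbours. One estimator attains all these rates without knowing the number of jumps, provided that each rate is smaller than the distance to the nearest jump by a factor $(\log n)^3$. Under positivity and tail conditions we prove a matching local lower bound, which also shows that this proviso is necessary up to the logarithmic factor.

## 1. INTRODUCTION

With direct observations, several jumps are hardly more difficult than one. A jump that stands out from the noise can be located as accurately as if it were alone; see Verzelen et al. (2023). With indirect observations the traces of neighbouring jumps overlap, and it is not clear how much accuracy is lost.

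The case of a single jump is well understood. Neumann (1997) found the minimax rate $n^{-1/(\alpha+3/2)}$ in deconvolution and errors-in-variables regression, for functions that are Lipschitz away from the jump. He remarked that his method extends to several jumps whose distances exceed a fixed constant. Goldenshluger, Tsybakov and Zeevi (2006) and Goldenshluger et al. (2008) treated smoother backgrounds in white noise. Boysen, Bruns and Munk (2009) and Frick, Hohage and Munk (2014) allow several jumps, but for a fixed function from a parametric class.

Here the number and the positions of the jumps may vary freely with $n$. For a Lipschitz background put $h=n^{-1/(2\alpha+3)}$. Under the conditions summarized in the abstract, the optimal accuracy $\delta_i$ for the jump at $\vartheta_i$ is given by

$$\delta_i^{-2}=n\int_0^h t^{2\alpha-2}\prod_{j\ne i}\min\Big\{1,\frac{|\vartheta_i-\vartheta_j|}{t}\Big\}^4dt. \tag{1.1}$$

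It follows that Neumann's rate persists down to distances of order $h$, and no further. Closer jumps can still be located, at a slower rate. For $\alpha<5/2$ only the nearest neighbour matters, and one more neighbour becomes relevant at each of the values $\alpha=5/2,9/2,\dots$. In deconvolution, (1.1) also covers smoother backgrounds, with a different $h$.

The closest results known to us concern finitely many point sources under a smooth or band-limited kernel. Batenkov, Goldman and Yomdin (2021) showed that, in a cluster of $k$ sources, the location error grows like the power $2k-2$ of the inverse spacing. See also Donoho (1992), Wen et al. (2026) and, for mixtures, Heinrich and Kahn (2018) and Wu and Yang (2020). We find this power law when $\alpha>2k-3/2$. For smaller $\alpha$, high frequencies are more informative, and the rate ceases to depend on $k$. This saturation is what permits bounds that are uniform in the number of jumps.

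Several of our tools are borrowed. Annihilating polynomials and moment-matching perturbations come from the literature just cited. Choosing the fewest jumps compatible with a multiscale test follows Davies and Kovac (2001) and Frick, Munk and Sieling (2014). Our refinement step is related to the zero-crossing method of Goldenshluger, Tsybakov and Zeevi (2006), and the treatment of the Hellinger distance follows Neumann (1997).

## 2. CLOSE CHANGE-POINTS IN THE DECONVOLUTION PROBLEM

We observe $Y_\nu=X_\nu+\varepsilon_\nu$, $\nu=1,\dots,n$. All $X_\nu$ and $\varepsilon_\nu$ are independent, the $X_\nu$ have density $f$, and the $\varepsilon_\nu$ have a known density $f_\varepsilon$. With $\widehat g(\omega)=\int g(x)e^{i\omega x}dx$, we assume for some $\alpha>1/2$ that

**(A1)** $\;C_4(1+|\omega|)^{-\alpha}\le|\widehat f_\varepsilon(\omega)|\le C_5(1+|\omega|)^{-\alpha}$ for all $\omega$.

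Fix an integer $s\ge1$. Let $\mathcal G_s$ consist of all functions

$$f=f_0+\sum_{j=1}^k a_j1_{[\vartheta_j,\infty)},\qquad k\ge0,\quad 0\le\vartheta_1<\dots<\vartheta_k\le1,$$

such that $|f|\le C_1$, $|a_j|\ge C_2$, and the weak derivatives of $f_0$ of orders $1,\dots,s$ are bounded by $C_3$. Let $\mathcal F$ be the set of densities in $\mathcal G_s$. For $s=k=1$ this is Neumann's class.

Throughout, $n$ is sufficiently large. The positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, do not depend on $n$, $k$ or $f$. Put

$$h=n^{-1/(2\alpha+2s+1)},\qquad L=\log n,\qquad p=\lfloor(2\alpha-1)/4\rfloor,\qquad d_{ij}=|\vartheta_i-\vartheta_j|,$$

and define $\delta_i$ by (1.1). We call $\alpha$ *critical* if $2\alpha-1=4p$; in that case $p\geq1$. Let $r_{iq}$ be the minimum of $h$ and the distance from $\vartheta_i$ to its $q$-th nearest neighbour, with $r_{iq}=h$ if there is no such neighbour.

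**Lemma 2.1.** *We have $\delta_i\asymp\sigma_i\Lambda_i^{-1/2}$, where*

$$\sigma_i=n^{-1/2}\,r_{i,p+1}^{1/2-\alpha}\prod_{q=1}^p\Big(\frac{r_{i,p+1}}{r_{iq}}\Big)^2,\qquad 
\Lambda_i=\begin{cases}1+\log(r_{i,p+1}/r_{ip}),&\alpha\text{ critical},\\ 1,&\text{otherwise}.\end{cases}$$

Whether the jumps can be told apart is governed by

$$\rho=\rho(f)=\max_i\,\delta_i/r_{i1}\qquad(\rho=0\text{ if }k=0).$$

We now construct the estimator. Let $\mu$ be the measure with masses $a_j$ at the points $\vartheta_j$. For a smooth, compactly supported $\psi$ put

$$T(\psi)=-\int\psi'f=\mu(\psi)+\int\psi f_0',\qquad \mu(\psi)=\sum_ja_j\psi(\vartheta_j).$$

Define the real function $\gamma_\psi$ by $\widehat\gamma_\psi(\omega)=-\widehat{\psi'}(\omega)/\widehat f_\varepsilon(-\omega)$. Then $E\gamma_\psi(x+\varepsilon)=-\psi'(x)$. We split the sample into two halves. The averages $\widehat T_1(\psi)$ and $\widehat T_2(\psi)$ of $\gamma_\psi(Y_\nu)$ over these halves are unbiased for $T(\psi)$ and linear in $\psi$.

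The idea is to use test functions that vanish at the neighbours of a jump and suppress the background. Fix $w\in C^\infty$ with $0\le w\le1$, $w=1$ on $[-1/2,1/2]$ and $w=0$ outside $(-1,1)$. Let $P$ be a monic polynomial of degree at most $2p+1$ with all zeros in $[-2,2]$, and let $|u_0|\le1/2$. Put

$$\varphi_{P,u_0}(u)=w(u)P(u)\{1-(u-u_0)^2P(u)U(u)\}, \tag{2.1}$$

where the polynomial $U$, of degree at most $s-1$, makes the moments of orders $0,\dots,s-1$ vanish. The matrix of this linear system has entries $\int w(u)(u-u_0)^2P(u)^2u^{j+l}du$. It is positive definite and depends continuously on parameters from a compact set. Hence $U$ exists and has uniformly bounded coefficients.

All functions (2.1) lie in the space of products of $w$ with a polynomial of degree at most $4p+s+3$ whose moments of orders $0,\dots,s-1$ vanish. Fix a basis of this space.

*Step 1.* Consider the functions $\psi=\varphi((\cdot-x)/t)$, where $\varphi$ belongs to the basis, $t\in\{h,h/2,h/4,\dots\}$, $t\ge n^{-1/2}$, and $x\in t\mathbb Z\cap[-1,2]$. Call a finitely supported signed measure $\tilde\mu$ on $[0,1]$, with rational atoms and masses, *compatible* if

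$$|\widehat T_1(\psi)-\tilde\mu(\psi)|\le\tau(t):=Ln^{-1/2}t^{-\alpha-1/2}\quad\text{for all these }\psi. \tag{2.2}$$

Among the compatible measures with the fewest atoms, take the first in a fixed enumeration. Denote its atoms by $\tilde\vartheta_1<\dots<\tilde\vartheta_{\hat k}$. If no measure is compatible, put $\hat k=0$.

**Lemma 2.2.** *Assume (A1), $f\in\mathcal F$ and $\rho\le C_0L^{-3}$. With probability at least $1-Ce^{-cL^2}$, we have $\hat k=k$ and $|\tilde\vartheta_i-\vartheta_i|\le CL\sigma_i$ for all $i$.*

*Step 2.* Compute $\tilde r_{iq}$ from the points $\tilde\vartheta_j$ in the same way as $r_{iq}$. If $\alpha$ is not critical, let $\mathcal T_i=\{\tilde r_{i,p+1}/2\}$. Otherwise let $\mathcal T_i$ consist of those numbers $\tilde r_{i,p+1}/2,\ \tilde r_{i,p+1}/4,\dots$ that are at least $\tilde r_{ip}/2$. For $t\in\mathcal T_i$, the set $\mathcal N_t=\{j\ne i:|\tilde\vartheta_j-\tilde\vartheta_i|<2t\}$ has at most $p$ elements. Put

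$$P_t(u)=\prod_{j\in\mathcal N_t}\Big(u-\frac{\tilde\vartheta_j-\tilde\vartheta_i}{t}\Big)^2,\qquad \chi_t(x)=\frac{\varphi_{P_t,0}((x-\tilde\vartheta_i)/t)}{P_t(0)}.$$

Let $\chi$ be the average of the $\chi_t$ over $t\in\mathcal T_i$. We define $\hat\vartheta_i$ as the projection onto $[0,1]$ of

$$\tilde\vartheta_i+\widehat T_2\big((\cdot-\tilde\vartheta_i)\chi\big)\big/\widehat T_2(\chi).$$

If the denominator vanishes, or if $i>\hat k$, we set $\hat\vartheta_i=0$.

**Theorem 2.1.** *Assume (A1) and fix $C_0>0$. For every $f\in\mathcal F$ with $\rho(f)\le C_0(\log n)^{-3}$,*

$$P_f(\hat k\ne k)\le Ce^{-c(\log n)^2}\qquad\text{and}\qquad E_f(\hat\vartheta_i-\vartheta_i)^2\le C\delta_i^2,\quad i=1,\dots,k.$$

*Remark 1.*

1) Formula (1.1) gives $\delta_i\asymp h^{s+1}$ if $r_{i1}\asymp h$, and $\delta_i/h^{s+1}\to\infty$ if $r_{i1}/h\to0$. For $s=1$, the quantity $h^2$ is Neumann's rate.

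2) We always have $\delta_i\le Cn^{-1/2}r_{i1}^{1/2-\alpha}$. This is the accuracy obtained from a window that stops at the nearest neighbour. It is the exact order for all configurations if and only if $\alpha<5/2$. For larger $\alpha$ it can pay to use a wider window and to cancel the jumps inside it.

3) The estimator does not use $k$, $C_1$, $C_2$ or $C_3$. We make no claim about the computational cost of Step 1.

## 3. CLOSE CHANGE-POINTS IN ERRORS-IN-VARIABLES REGRESSION

Now we observe $n$ independent copies of $(Y,Z)$, where $Y=X+\varepsilon$ and $\varepsilon$ is independent of $(X,Z)$. The jumps of interest are those of $m(x)=E(Z\mid X=x)$. We take $s=1$ and assume

**(A2)** the density $f_X$ is bounded by $C_6$, is Lipschitz with constant $C_6$, and is at least $1/C_6$ on $[0,1]$;

**(A3)** $E(e^{|Z|/C_7}\mid X)\le2$ almost surely.

The estimator is that of Section 2, with $\gamma_\psi(Y_\nu)$ replaced by $\gamma_\psi(Y_\nu)Z_\nu$. It does not use $f_X$.

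**Theorem 3.1.** *Assume (A1)–(A3) and fix $C_0>0$. The conclusions of Theorem 2.1 hold for every $m\in\mathcal G_1$ with $\rho(m)\le C_0(\log n)^{-3}$.*

## 4. LOWER BOUNDS

The bounds below are local: they hold at each given configuration, whatever the signs of the jumps. Like Neumann (1997), we need some regularity in the tails of $f_\varepsilon$.

**(A4)** For some $A>0$ and some integer $\beta\ge2\alpha+2s+1$, the density $f_\varepsilon$ has $\beta$ continuous derivatives outside $[-A,A]$, and $\int_{|x|>A}|f_\varepsilon^{(\beta)}|<\infty$.

Gamma densities with shape $\alpha$ and the Laplace density satisfy (A1) and (A4). Enlarging $A$, we may assume that $P(|\varepsilon|\le A)\ge1/2$. Put $J=[-A-1,A+2]$ and $I=[-2A-1,2A+2]$.

For fixed $\eta>0$, let $\mathcal G_s(\eta)$ be the subclass of $\mathcal G_s$ with constants $C_1-\eta$, $C_2+\eta$, $C_3-\eta$ and with all jumps in $[\eta,1-\eta]$.

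### 4.1. The deconvolution problem

We shift one jump and conceal the shift by adjusting its neighbours and the background.

**Lemma 4.1.** *Assume (A1) and (A4), and fix $\zeta>0$. For every $f\in\mathcal G_s(\eta)$ and every $i\le k$ there is a function $b_n$, supported in $[0,1]$ and with integral zero, that has the following properties.*

*(i) The function $g=f+b_n$ belongs to $\mathcal G_s$, and $g\ge\inf_{[0,1]}f-\eta/2$ on $[0,1]$. It has exactly $k$ jumps $\vartheta_j'$, and*

$$|\vartheta'_j-\vartheta_j|\le r_{j1}/10\ \text{ for all }j,\qquad|\vartheta_i'-\vartheta_i|\ge c\,\delta_i/\max\{1,\rho\}.$$

*(ii) $\|b_n*f_\varepsilon\|_2^2\le\zeta/n$ and $\int_{\mathbb R\setminus J}|b_n*f_\varepsilon|\le\zeta/n$.*

By (i) and Lemma 2.1, the quantities $\delta_j$ and $\rho$ have the same order for $g$ as for $f$.

**Theorem 4.1.** *Assume (A1) and (A4). Let $f\in\mathcal F\cap\mathcal G_s(\eta)$ satisfy $f\ge\eta$ on $I$, and let $i\le k$. Then there is a density $g\in\mathcal F$, as in Lemma 4.1, such that*

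$$\inf_{\hat\vartheta}\ \max_{F\in\{f,g\}}P_F\Big(|\hat\vartheta-\vartheta_i(F)|\ge\frac{c\,\delta_i}{\max\{1,\rho\}}\Big)\ge\frac1{16}.$$

*Here $\delta_i$ and $\rho$ refer to $f$.*

For bounded $\rho$, this shows that $\delta_i$ cannot be improved. If $i$ attains the maximum in the definition of $\rho$, the bound equals $c\,r_{i1}\min\{1,\rho\}$. Hence $\rho\to0$ is necessary for locating every jump with an error that is negligible compared with $r_{i1}$. We do not determine whether the factor $(\log n)^3$ in Theorem 2.1 can be reduced.

**Corollary 4.1.** *Assume (A1) and (A4), and let $C_1\ge1$, $C_2\le1/8$ and $C_3$ be sufficiently large. Fix $k\ge2$ and let $0<d\le h$. Let $\mathcal F_{k,d}\subset\mathcal F$ consist of the densities with $k$ jumps at mutual distances at least $d$. Put*

$$\Delta_n=\begin{cases}n^{-1/2}d^{1/2-\alpha},&\alpha<2k-3/2,\\ n^{-1/2}d^{1/2-\alpha}\{1+\log(h/d)\}^{-1/2},&\alpha=2k-3/2,\\ h^{s+1}(h/d)^{2k-2},&\alpha>2k-3/2.\end{cases}$$

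*If $\Delta_n\le C_0d(\log n)^{-3}$, then*

$$\inf_{\hat\vartheta}\sup_{f\in\mathcal F_{k,d}}\max_iE_f(\hat\vartheta_i-\vartheta_i)^2\asymp\Delta_n^2 .$$

*If $\Delta_n\ge d$, the left-hand side is at least $cd^2$.*

Up to logarithmic factors, the smallest spacing at which $k$ jumps can be located individually is therefore

$$h^{1+s/\min\{2k-1,\ \alpha+1/2\}}.$$

For example, let $s=1$. With Laplace errors, the rate $n^{-2/7}$ requires spacing $n^{-1/7}$, and any number of jumps can be resolved down to spacing $n^{-1/5}$. With gamma errors of shape 4, two jumps can be resolved down to spacing $n^{-4/33}$, whereas three or more require $n^{-1/9}$.

### 4.2. Errors-in-variables regression

As in Fan and Truong (1993), we use response distributions that are affine in $m$. Let $f_X$ satisfy (A2) and be constant on $I$, and let

$$P(Z=\pm2C_1\mid X=x)=\frac12\pm\frac{m(x)}{4C_1}. \tag{4.1}$$

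Then $E(Z\mid X)=m(X)$, and (A3) holds with $C_7=3C_1$.

**Theorem 4.2.** *Assume (A1) and (A4) with $s=1$. In the model (4.1), the bound of Theorem 4.1 holds for every $m\in\mathcal G_1(\eta)$ and every $i\le k$, with the pair $\{m,m+b_n\}\subset\mathcal G_1$ in place of $\{f,g\}$.*

## 5. PROOFS

We call $\psi=\varphi((\cdot-x)/t)$ a *probe of width $t$* if $\varphi$ is smooth, is supported in $[-1,1]$, and has derivatives of orders $0,\dots,\lceil\alpha\rceil+3$ bounded by a constant. Let $\widehat T$ stand for $\widehat T_1$ or $\widehat T_2$.

**Lemma 5.1.** *Assume (A1) and $f\in\mathcal F$. Let all widths lie in $[n^{-1/2},h]$.*

*(i) If the widths $t$ of the probes $\psi_t$ form a geometric sequence with ratio 2, then $\operatorname{var}\widehat T(\sum_tc_t\psi_t)\le Cn^{-1}\sum_tc_t^2t^{-2\alpha-1}$.*

*(ii) For a probe $\psi$ of width $t$, $P(|\widehat T(\psi)-T(\psi)|>\tau(t)/4)\le2e^{-cL^2}$.*

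*(iii) If in addition the moments of $\psi$ of orders $0,\dots,s-2$ vanish, then*

$$|T(\psi)-\mu(\psi)|\le Ct^s=Cn^{-1/2}t^{-\alpha-1/2}(t/h)^{\alpha+s+1/2}.$$

*Proof.* Integration by parts and (A1) give $|\widehat\gamma_\psi(\omega)|\le Ct^{-\alpha}(1+t|\omega|)^{-2}$. Hence $\|\gamma_\psi\|_\infty\le Ct^{-\alpha-1}$. For $t'\le t$, Parseval's identity gives

$$|\langle\gamma_{\psi_t},\gamma_{\psi_{t'}}\rangle|\le C(tt')^{-\alpha-1/2}(t'/t)^{1/2}.$$

Since $Y$ has a bounded density, (i) follows by summing a geometric series.

For (ii) we use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Section 2.8). If $E|\xi|^q\le q!\,vB^{q-2}/2$ for all integers $q\ge2$, then the mean of $N$ independent copies of $\xi$ deviates from $E\xi$ by more than $x$ with probability at most $2\exp\{-Nx^2/(2v+2Bx)\}$. Here $v=Ct^{-2\alpha-1}$, $B=Ct^{-\alpha-1}$ and $x=\tau(t)/4$. We have $Bx/v\le CL(nt)^{-1/2}\le C$, so the exponent is of order $L^2$.

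Assertion (iii) follows from a Taylor expansion of $f_0'$. □

**Proof of Lemma 2.1.** For $0<u_1\le\dots\le u_{p+1}$, let $\Lambda(u)=1+\log(u_{p+1}/u_p)$ if $\alpha$ is critical, and $\Lambda(u)=1$ otherwise. Put

$$\Xi(t)=t^{2\alpha-1}\prod_{q=1}^{p+1}\min\{1,u_q/t\}^4.$$

As a function of $\log t$, $\log\Xi$ has slope $2\alpha-1-4q$ between $u_q$ and $u_{q+1}$, where $u_0=0$ and $u_{p+2}=\infty$. This slope is negative for $q=p+1$. It is positive for $q\le p$, except that it vanishes for $q=p$ in the critical case. Therefore

$$\int_0^{u_{p+1}}\Xi(t)\frac{dt}t\asymp\int_0^\infty\Xi(t)\frac{dt}t\asymp(u_1\cdots u_{p+1})^4\,u_{p+1}^{2\alpha-5-4p}\,\Lambda(u). \tag{5.1}$$

For $u_q=r_{iq}$, the integral in (1.1) lies between the two integrals in (5.1). □

Put

$$\pi_i(t)=\prod_{j\ne i}\min\{1,d_{ij}/t\},\qquad\sigma_i(t)=n^{-1/2}t^{1/2-\alpha}\pi_i(t)^{-2}.$$

The same computation of slopes gives

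$$\sigma_i=\sigma_i(r_{i,p+1})=\min_{0<t\le h}\sigma_i(t). \tag{5.2}$$

It also shows that $\sigma_i(t)\asymp\sigma_i$ for $r_{i,p+1}/10\le t\le r_{i,p+1}$, and in the critical case for $r_{ip}/3\le t\le r_{i,p+1}$.

By (1.1), $\delta_i\ge cn^{-1/2}$. Hence $\rho\le C_0L^{-3}$ implies

$$r_{i1}\ge cL^3n^{-1/2},\qquad\Lambda_i\le CL,\qquad\sigma_i\le CL^{1/2}\delta_i\le CL^{-5/2}r_{i1}. \tag{5.3}$$

**Proof of Lemma 2.2.** Step 1 uses $O(n^{1/2})$ test functions. By Lemma 5.1, with probability at least $1-Ce^{-cL^2}$ all of them satisfy $|\widehat T_1(\psi)-\mu(\psi)|\le\tau(t)/2$. We work on this event. A rational approximation of $\mu$ is compatible, so $\hat k\le k$. Moreover, the chosen measure satisfies

$$|\mu(\psi)-\tilde\mu(\psi)|\le2\tau(t) \tag{5.4}$$

for all test functions of Step 1.

Call a closed interval $B=[\vartheta_i-y,\vartheta_i+y]$, $y>0$, *overfull* if it contains more points $\tilde\vartheta_l$ than the concentric interval $3B$ contains jumps.

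(i) *If no overfull interval is centred at $\vartheta_i$, then some $\tilde\vartheta_l$ lies within $CL\sigma_i$ of $\vartheta_i$.*

Let $y_1\le y_2\le\dots$ be the distances from $\vartheta_i$ to the points $\tilde\vartheta_l$, with $y_q=\infty$ for $q>\hat k$. The interval of radius $y_q$ is not overfull. Hence

$$3y_q\ge r_{i,q-1},\qquad q\ge2. \tag{5.5}$$

By (5.3), Step 1 includes a width $t$ with $r_{i,p+1}/10<t\le r_{i,p+1}/5$. Choose $x\in t\mathbb Z$ such that $u_0=(\vartheta_i-x)/t$ satisfies $|u_0|\le1/2$.

Within distance $3t/2$ of $\vartheta_i$ there are at most $p$ other jumps and, by (5.5), at most $p+1$ points $\tilde\vartheta_l$. Let $P$ be the monic polynomial with one zero $(z-x)/t$ for each of these points $z$. Put $\psi=\varphi_{P,u_0}((\cdot-x)/t)$. Then $\tilde\mu(\psi)=0$ and $\mu(\psi)=a_iP(u_0)$.

The function $\psi$ is a linear combination, with bounded coefficients, of test functions of width $t$ from Step 1. Thus (5.4) and (5.5) yield

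$$C\tau(t)\ge|P(u_0)|\ge\pi_i(t)\prod_{q=1}^{p+1}\min\{1,y_q/t\}\ge3^{-p}\pi_i(t)^2\min\{1,y_1/t\}.$$

This means that $\min\{t,y_1\}\le CL\sigma_i(t)\le CL\sigma_i$. By (5.3) the right-hand side is $o(r_{i1})$, whereas $t\ge r_{i1}/10$. Hence $y_1\le CL\sigma_i$, and in particular $y_1\le r_{i1}/4$.

(ii) *There are no overfull intervals.*

For each $i$, let $B_i$ be an overfull interval centred at $\vartheta_i$ if there is one. Otherwise let $B_i$ have centre $\vartheta_i$ and radius $r_{i1}/4$. In the latter case $3B_i$ contains exactly one jump, and $B_i$ contains a point $\tilde\vartheta_l$ by (i).

By Vitali's covering lemma, there are disjoint intervals $B_i$, $i\in V$, such that the $3B_i$ cover all jumps. Therefore

$$k\le\sum_{i\in V}\#\{j:\vartheta_j\in3B_i\}\le\sum_{i\in V}\#\{l:\tilde\vartheta_l\in B_i\}\le\hat k\le k.$$

Equality holds throughout, so no $B_i$ with $i\in V$ is overfull. Each of the corresponding intervals $3B_i$ then covers only one jump, which forces $V=\{1,\dots,k\}$.

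Consequently (i) applies to every $i$, we have $\hat k=k$, and each of the disjoint intervals $B_i$ contains exactly one point $\tilde\vartheta_l$. This point must be $\tilde\vartheta_i$. □

**Proof of Theorem 2.1.** We condition on the first half of the sample and assume that the event of Lemma 2.2 occurs. By (5.3), $|\tilde\vartheta_j-\vartheta_j|=o(r_{j1})$ uniformly in $j$. Thus all distances between the $\tilde\vartheta_j$ equal the corresponding true distances up to a factor $1+o(1)$.

It follows that $M:=\#\mathcal T_i\asymp\Lambda_i$, and that every $t\in\mathcal T_i$ satisfies $t\ge r_{i1}/3$ and $\sigma_i(t)\asymp\sigma_i$. Moreover, $1/P_t(0)\le C\pi_i(t)^{-2}$. Hence both $\pi_i(t)^2\chi_t$ and $t^{-1}\pi_i(t)^2(\cdot-\vartheta_i)\chi_t$ are probes of width $t$, and both satisfy the moment condition of Lemma 5.1(iii).

By linearity, the error before projection equals

$$\widehat T_2\big((\cdot-\vartheta_i)\chi\big)\big/\widehat T_2(\chi). \tag{5.6}$$

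(i) *The neighbours.* Let $j\ne i$ be such that $\vartheta_j$ lies in the support of $\chi_t$. Then $d_{ij}\le1.1t$. Thus $j\in\mathcal N_t$, and every jump within $t/2$ of $\vartheta_j$ has its index in $\mathcal N_t\cup\{i\}$. All jumps with such indices lie within $4t$ of $\vartheta_j$. By (5.2),

$$\sigma_j\le\sigma_j(t/2)\le Cn^{-1/2}t^{1/2-\alpha}\Big(\frac t{d_{ij}}\Big)^2\prod_{l\in\mathcal N_t\setminus\{j\}}\Big(\frac t{d_{jl}}\Big)^2.$$

We bound $(\tilde\vartheta_j-\vartheta_j)^2$ by $CL^2\sigma_j^2$ and apply the last inequality to one of the two factors $\sigma_j$. This gives

$$|\chi_t(\vartheta_j)|\le C(\tilde\vartheta_j-\vartheta_j)^2\,\frac{\prod_{l\in\mathcal N_t\setminus\{j\}}d_{jl}^2}{\prod_{l\in\mathcal N_t}d_{il}^2}\le\frac{CL^2\sigma_j\sigma_i(t)}{d_{ij}^2}.$$

Since $d_{ij}\ge\max\{r_{i1},r_{j1}\}$, (5.3) implies

$$|\chi_t(\vartheta_j)|\le CL^{-3},\qquad d_{ij}|\chi_t(\vartheta_j)|\le C\delta_i. \tag{5.7}$$

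There are at most $p$ such indices $j$, and $|a_j|\le2C_1$.

(ii) *The denominator.* We have $\chi_t(\vartheta_i)=1+o(1)$, so (5.7) gives $\mu(\chi_t)=a_i+o(1)$. By Lemma 5.1(ii) and (iii), outside an event of probability at most $2Me^{-cL^2}$,

$$|\widehat T_2(\chi_t)-\mu(\chi_t)|\le CL\sigma_i(t)/t\le CL^{-3/2}\quad\text{for all }t\in\mathcal T_i.$$

In that case $|\widehat T_2(\chi)|\ge C_2/2$.

(iii) *The numerator.* The function $(\cdot-\vartheta_i)\chi$ vanishes at $\vartheta_i$. By (5.7) and Lemma 5.1(iii), the mean of the numerator in (5.6) is bounded in modulus by

$$C\delta_i+\frac CM\sum_{t\in\mathcal T_i}\sigma_i(t)(t/h)^{\alpha+s+1/2}\le C\delta_i+C\sigma_i/M\le C\delta_i.$$

By Lemma 5.1(i), its variance is at most

$$CM^{-2}\sum_{t\in\mathcal T_i}\sigma_i(t)^2\le C\sigma_i^2/M\le C\delta_i^2.$$

Finally, the error never exceeds 1, and the exceptional events have probability $O(n^{-1})=O(\delta_i^2)$. □

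**Proof of Theorem 3.1.** The statistic $\widehat T(\psi)$ now has mean $-\int\psi'mf_X$. By (A2), the function $mf_X$ belongs to $\mathcal G_1$ with other constants, and it has the same jump points as $m$. By (A3) and the independence of $\varepsilon$,

$$E|\gamma(Y)Z|^q\le2\,q!\,C_7^q\,E|\gamma(Y)|^q\le2\,q!\,C_7^q\,C_6\|\gamma\|_2^2\|\gamma\|_\infty^{q-2},\qquad q\ge2.$$

Hence Lemma 5.1 holds with $mf_X$ in place of $f$. The two preceding proofs use the data only through that lemma. □

**Proof of Lemma 4.1.** Relabel the jumps so that $x_0=\vartheta_i$ and $x_1,x_2,\dots$ are its neighbours in order of increasing distance. Relabel $a_j,\delta_j,d_{jl},r_{jq}$ and $\Lambda_j$ accordingly, and write $r=r_{0,p+1}$.

(i) *Choice of the jumps to be moved.* We move the jumps with indices in a set $S$. There are three cases.

- **Case 1:** $r<h$ and $\alpha$ is not critical. Put $S=\{0,\dots,p+1\}$ and $R(x)=1$.
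- **Case 2:** $r<h$ and $\alpha$ is critical. Put $S=\{0,\dots,p\}$ and $R(x)=x-x_{p+1}$. The jump at $x_{p+1}$ will change only its height.
- **Case 3:** $r=h$. Put $S=\{0,\dots,p'\}$ and $R(x)=1$, where $p'\le p$ is the number of neighbours at distance less than $h$.

Let $P(x)=\prod_{j\in S}(x-x_j)$ and $N=2\#S+\deg R$. For a small constant $\kappa_0>0$ put

$$\kappa=\frac{\kappa_0}{\max\{1,\rho\}},\qquad\lambda=\kappa\,\delta_0P'(x_0)^2|R(x_0)|,\qquad W_j=-\frac{\lambda}{a_jP'(x_j)^2R(x_j)},\quad j\in S.$$

The constants $C$ below do not depend on $\kappa_0$. Note that $|W_0|=\kappa\delta_0/|a_0|$. We claim that

$$|W_j|\le C\kappa\delta_j\le C\kappa_0r_{j1},\qquad j\in S. \tag{5.8}$$

Let $j\in S$, or let $j=p+1$ in Case 2. Consider the $p+1$ numbers $d_{jl}$ with $0\le l\le p+1$ and $l\ne j$; in Case 3, use the value $h$ for $d_{jl}$ when $l>p'$. Let $u^{(j)}$ be their increasing arrangement and $\Pi_j$ their product. The largest of them lies in $[r/2,2r]$.

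Omitting factors in (1.1) only increases the integral. Hence (5.1) gives

$$\delta_j\Pi_j^2\Lambda(u^{(j)})^{1/2}\ge c\,n^{-1/2}r^{2p+5/2-\alpha}\asymp\delta_0\Pi_0^2\Lambda_0^{1/2}. \tag{5.9}$$

If $\alpha$ is not critical, then $|W_j|\le C\kappa\delta_0(\Pi_0/\Pi_j)^2$, and (5.8) follows from (5.9).

If $\alpha$ is critical, put $v=d_{j,p+1}\le2r$. Then $|W_j|\le C\kappa\delta_0(\Pi_0/\Pi_j)^2\,v/r$. One of $d_{j0}$ and $d_{jp}$ is at least $r_{0p}/2$, so $u_p^{(j)}\ge\min\{v,r_{0p}/2\}$. This implies $(v/r)^2\Lambda(u^{(j)})\le C\Lambda_0$, and (5.8) follows again.

In all three cases $P'(x_0)^2|R(x_0)|=\Pi_0^2r^{N-2p-4}$. By (5.9),

$$\lambda\asymp\kappa\,n^{-1/2}r^{N-3/2-\alpha}\Lambda_0^{-1/2}. \tag{5.10}$$

(ii) *The new jumps.* Define the monic polynomial

$$Q(x)=P(x)\Big(1+\sum_{j\in S}\frac{W_j}{x-x_j}\Big).$$

For $|x-x_j|\le2|W_j|$, the terms of the sum with indices other than $j$ add up to $O(\kappa_0)$, by (5.8). The intermediate value theorem therefore gives a zero

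$$x_j'=x_j-W_j\{1+O(\kappa_0)\}$$

of $Q$ for each $j\in S$. These zeros are distinct and exhaust the zeros of $Q$. For small $\kappa_0$, they satisfy both displacement bounds in assertion (i) of the lemma.

Let $\nu$ be the signed measure with mass $\lambda/(PQR)'(z)$ at each of the $N$ zeros $z$ of $PQR$. Thus $\nu(\psi)$ is $\lambda$ times the divided difference of $\psi$ at these zeros. In particular, $\nu$ has total mass zero.

Since $Q(x_j)=W_jP'(x_j)$, the mass at $x_j$ is exactly $-a_j$. By (5.8), the mass at $x_j'$ is

$$\frac{\lambda\{1+O(\kappa_0)\}}{(x_j'-x_j)P'(x_j)^2R(x_j)}=a_j\{1+O(\kappa_0)\}.$$

In Case 2 there is also a mass at $x_{p+1}$. Write $u=u^{(p+1)}$ and note that $\delta_{p+1}\le\rho u_p$. By (5.9), this mass is bounded in modulus by

$$\frac{C\lambda}{\Pi_{p+1}^2}\le\frac{C\kappa\,\delta_{p+1}\Lambda(u)^{1/2}}{r}\le C\kappa\rho\,\frac{u_p}{r}\Lambda(u)^{1/2}\le C\kappa_0.$$

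Hence adding $\nu$ to $\mu$ moves each $x_j$, $j\in S$, to $x_j'$, and changes the heights by $O(\kappa_0)$.

(iii) *The background.* Let $K$ be smooth and supported in $[-1,1]$, with $\int K=1$ and vanishing moments of orders $1,\dots,\beta-1$. Put $K_h=h^{-1}K(\cdot/h)$ and

$$G(x)=\nu((-\infty,x]),\qquad b_n=G-G*K_h.$$

Then $b_n$ is bounded and supported in $[x_0-3h,x_0+3h]$, and its moments of orders $0,\dots,\beta-1$ vanish.

The derivative of the background changes by $-\nu*K_h$. By the Hermite–Genocchi formula for divided differences, $|\nu(\psi)|\le\lambda\|\psi^{(N-1)}\|_\infty$. We have $N-3/2-\alpha>0$ in Cases 1 and 2, and $r=h$ in Case 3. Thus (5.10) gives

$$\|(\nu*K_h)^{(q)}\|_\infty\le C\lambda h^{-N-q}\le C\kappa h^{s-1-q},\qquad q=0,\dots,s-1.$$

In particular, $\|G*K_h\|_\infty\le Ch$. Between $x_j$ and $x'_j$, the function $g=f+b_n$ is within $O(\kappa_0+h)$ of one of the limits $f(x_j\pm)$. Elsewhere it is within $O(\kappa_0+h)$ of $f$. For small $\kappa_0$, this completes the proof of assertion (i).

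(iv) *The $L_2$ bound.* By (A1),

$$\|b_n*f_\varepsilon\|_2^2\le C\int_0^\infty|\widehat\nu(\omega)|^2\min\{1,(h\omega)^{2\beta}\}\,\omega^{-2\alpha-2}d\omega. \tag{5.11}$$

Let $D$ be the diameter of the set of $N$ nodes, and let $D'$ be the smallest diameter that remains after one node is deleted. Apply the recursion for divided differences zero, one or two times, always at the two extreme nodes. This gives

$$|\widehat\nu(\omega)|\le\lambda\min\Big\{\omega^{N-1},\ \frac{2\omega^{N-2}}{D},\ \frac{4\omega^{N-3}}{DD'}\Big\}, \tag{5.12}$$

where the last bound is used only if $N\ge3$. We show that the integral in (5.11) is at most $C\lambda^2r^{2\alpha+3-2N}\Lambda_0$.

In Case 1, $N=2p+4$ and $D,D'\ge r/2$. Use the first bound in (5.12) for $\omega\le1/r$ and the third for $\omega>1/r$. Both integrals converge, because $4p<2\alpha-1<4p+4$, and both are $O(\lambda^2r^{2\alpha+3-2N})$.

In Case 2, $N=2p+3$, $2\alpha=4p+1$, $D\ge r$ and $D'\ge r_{0p}/2$. The three bounds give, up to a constant,

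$$\lambda^2\Big(\int_0^{1/r}\omega\,d\omega+\frac1{r^2}\int_{1/r}^{1/r_{0p}}\frac{d\omega}\omega+\frac1{r^2r_{0p}^2}\int_{1/r_{0p}}^\infty\frac{d\omega}{\omega^3}\Big)\le C\lambda^2r^{-2}\Lambda_0.$$

In Case 3, $N=2p'+2$. If $4p'<2\alpha-1$, the first bound gives

$$\lambda^2\int_0^\infty\omega^{4p'-2\alpha}\min\{1,(h\omega)^{2\beta}\}\,d\omega\le C\lambda^2h^{2\alpha-1-4p'}.$$

Otherwise $\alpha$ is critical, $p'=p$ and $D\ge r_{0p}$. The first bound for $\omega\le1/r_{0p}$ and the second for $\omega>1/r_{0p}$ give $C\lambda^2\{1+\log(h/r_{0p})\}$.

In every case, (5.10) now yields $\|b_n*f_\varepsilon\|_2^2\le C\kappa_0^2/n$. This is at most $\zeta/n$ for small $\kappa_0$.

(v) *The tails.* For $y\notin J$, expand $x\mapsto f_\varepsilon(y-x)$ around $x_0$ by Taylor's formula with integral remainder. The vanishing moments of $b_n$ give

$$|(b_n*f_\varepsilon)(y)|\le C\|b_n\|_1h^{\beta-1}\int_{|z|\le3h}|f_\varepsilon^{(\beta)}(y-x_0-z)|\,dz.$$

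By (A4), the integral of this bound over $\mathbb R\setminus J$ is $O(h^{\beta+1})=o(n^{-1})$. □

**Proof of Theorem 4.1.** By Lemma 4.1(i), $g$ is a density in $\mathcal F$. On $J$ we have $f*f_\varepsilon\ge\eta/2$. Hence, for small $\zeta$,

$$\int\big(\sqrt{g*f_\varepsilon}-\sqrt{f*f_\varepsilon}\big)^2\le\frac2\eta\|b_n*f_\varepsilon\|_2^2+\int_{\mathbb R\setminus J}|b_n*f_\varepsilon|\le\frac1n .$$

The Hellinger affinity of the two sample distributions is therefore at least $(1-1/(2n))^n\ge1/2$. By Le Cam's inequality, the two error probabilities of any test add up to at least half the squared affinity, that is, to at least $1/8$. Apply this to the test that selects whichever of $\vartheta_i$ and $\vartheta_i'$ is closer to $\hat\vartheta$. □

**Proof of Corollary 4.1.** By (1.1), $\delta_i$ does not decrease when a jump is added or a distance $d_{ij}$ is reduced. Lemma 2.1 thus gives $\delta_i\le C\Delta_n$ on $\mathcal F_{k,d}$. Since $r_{i1}\ge d$, Theorem 2.1 yields the upper bound.

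For the lower bounds, place $k$ jumps at spacing $2d$ in $[1/4,3/4]$, with heights $a_j=(-1)^{j-1}2C_2$. Let $H$ be smooth and increase from 0 to 1 on $[1,2]$. The function

$$\sum_ja_j1_{[\vartheta_j,\infty)}-\Big(\sum_ja_j\Big)H$$

is nonnegative and has integral at most $1/2$. Adding a suitable multiple of the standard normal density gives a density that satisfies the assumptions of Theorem 4.1, with a fixed $\eta$.

For this density, $\delta_j\asymp\Delta_n$ and $r_{j1}\asymp d$ for all $j$. The alternative $g$ also belongs to $\mathcal F_{k,d}$. Theorem 4.1 therefore gives the lower bound $c\min\{\Delta_n,d\}^2$. □

**Proof of Theorem 4.2.** At $Z=\pm2C_1$, the density of $(Y,Z)$ is

$$\big(\{1/2\pm m/(4C_1)\}f_X\big)*f_\varepsilon.$$

On $J$ it is at least $1/(8C_6)$. Since $f_X$ is constant on the support of $b_n$, replacing $m$ by $m+b_n$ changes this density by $\pm f_X(0)(b_n*f_\varepsilon)/(4C_1)$. For small $\zeta$, Lemma 4.1(ii) bounds the squared Hellinger distance by $1/n$. The argument ends as in the proof of Theorem 4.1. □

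## REFERENCES

Batenkov, D., Goldman, G. and Yomdin, Y. (2021). Super-resolution of near-colliding point sources. *Inf. Inference* **10**, 515–572.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Boysen, L., Bruns, S. and Munk, A. (2009). Jump estimation in inverse regression. *Electron. J. Statist.* **3**, 1322–1359.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**, 1–65.

Donoho, D. L. (1992). Superresolution via sparsity constraints. *SIAM J. Math. Anal.* **23**, 1309–1331.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* **21**, 1900–1925.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. Roy. Statist. Soc. B* **76**, 495–580.

Frick, S., Hohage, T. and Munk, A. (2014). Asymptotic laws for change point estimation in inverse regression. *Statist. Sinica* **24**, 555–575.

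Goldenshluger, A., Juditsky, A., Tsybakov, A. and Zeevi, A. (2008). Change-point estimation from indirect observations. 1. Minimax complexity. *Ann. Inst. H. Poincaré Probab. Statist.* **44**, 787–818.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34**, 350–372.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46**, 2844–2870.

Neumann, M. H. (1997). Optimal change-point estimation in inverse problems. *Scand. J. Statist.* **24**, 503–521.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51**, 1586–1610.

Wen, C., Lu, J., Jiang, Q. and Chui, C. K. (2026). Fisher information and the minimum mean-square error for locating closely spaced point sources. arXiv:2610.32018.

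Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.
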